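# The Γ-closure of Ginzburg–Landau energies with a load

Claude

*Autonomous unpublished manuscript*

*La Γ-fermeture des énergies de Ginzburg–Landau avec terme source*

**Keywords:** Non-convex optimization; Γ-convergence; Co-area formula; Submodularity; Non-local effects

**Abstract.** On a bounded Lipschitz domain of $\mathbb R^N$, $N\ge3$, we determine all non-negative functionals that are Γ-limits in $L^1$ of scalar first-order integral functionals. The integrands need only be Borel and bounded below. The limits are the lower semicontinuous functionals that satisfy an explicit family of max–min inequalities. Each of them is already a limit of energies $\int(|\nabla u|^2+a(u^2-b)^2-p(x)u)\,dx+c$, where the constants $a,b,c$ and the smooth load $p$ vary without uniform bounds. For coercive functionals, the first inequality of the family is equivalent to the co-area formula in the convexification recipe of Bouchitté and Phan. The inequalities involving a bounded number of functions never suffice.

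**Résumé.** Sur un domaine lipschitzien borné de dimension $N\ge3$, nous caractérisons par des inégalités de type max–min les Γ-limites positives, dans $L^1$, de fonctionnelles intégrales scalaires du premier ordre à intégrande minoré. À des constantes additives près, chacune est limite d'énergies de Ginzburg–Landau à coefficients constants avec terme source, sans borne uniforme sur les données.

## 1. Introduction

A non-convex variational problem has in general no usable dual problem. Scalar problems of first order are an exception, which Bouchitté and Phan [1] explain by a convexification recipe: the unknown is replaced by the indicator of its subgraph, and the energy by its convex envelope in this new variable. Under a uniform coercivity assumption, the recipe commutes with Γ-convergence. It is explicit when a generalized co-area formula holds. For energies $\int(\varphi(\nabla u)+g(u)-p(x)u)\,dx$ it leads to a maximal flux problem (see also [2]). Beyond this setting such a duality can fail, as recently shown in [3] for the calibration method [4] applied to the Mumford–Shah functional.

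Since the recipe passes to variational limits, it is natural to ask which functionals can be reached from the energies with a flux dual. Are they exactly those with a co-area formula? How many of them come from a given model, such as a double-well energy?

For quadratic energies the closure problem is well understood. Without upper bounds on the coefficients, limits may be non-local [5], [6]. Camar-Eddine and Seppecher [7] proved that the closure of the diffusion energies in dimension $N\ge3$ is described by Dirichlet forms, and they treated linear elasticity in [8]. Non-negative quadratic potentials added to the Dirichlet integral produce only local terms [9]. For non-quadratic convex energies, the expected integral representation can fail [10]. In the non-convex case, limits have been computed for particular models, such as oscillating potentials [11], Allen–Cahn energies with an oscillating load [12] and heterogeneous Cahn–Hilliard energies [13]. We know of no description of the whole closure.

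This paper gives that description for non-negative limits in dimension $N\ge3$. A lower semicontinuous functional is a limit of scalar first-order integral functionals if and only if it satisfies one inequality for each linear identity between max–min expressions. The first such identity is $\max(s,t)+\min(s,t)=s+t$. Moreover, the whole class is generated by the simplest non-convex problem covered by [1]: the Dirichlet integral, a quartic double well with constant coefficients, and a load. Anisotropic perimeters, fractional perimeters and free boundary energies are therefore all limits of this one model. The loads are not bounded along the sequence, and the energies are normalized by additive constants.

The inequalities have a discrete ancestor. In valued constraint satisfaction they are called fractional polymorphisms, and Cohen, Cooper and Jeavons [14] used Farkas' lemma to relate them to representations with hidden variables. Lemma 2.5 adapts that argument. Živný, Cohen and Jeavons [15] found an inequality in five arguments which holds for graph cuts and does not follow from submodularity; see [16] for related inequalities. Universality results in a different sense are known for lattice spin models [17].

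Section 2 states the closure theorems and proves the necessity of the inequalities. In Section 3 we reach every admissible functional by potentials with many moving wells, and in Section 4 we reduce these potentials to a double well and a load. Section 5 shows that neither the co-area formula nor the inequalities of any bounded order characterize the limits. The last section discusses the plane, vector-valued unknowns and second-order energies.

## 2. General framework

Throughout, $\Omega\subset\mathbb R^N$ is a bounded connected open set with Lipschitz boundary, and Γ-limits refer to the strong topology of $L^1(\Omega)$. A functional is *coercive* if its sublevel sets are compact. A sequence $(E_n)$ is *equi-coercive* if $(u_j)$ is relatively compact whenever $n_j\to\infty$ and $\sup_jE_{n_j}(u_j)<\infty$.

By an *integral functional* we mean

$$I(u)=\int_\Omega f(x,u,\nabla u)\,dx\quad\text{if }u\in W^{1,1}(\Omega),\qquad I(u)=+\infty\quad\text{otherwise},$$

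where $f:\Omega\times\mathbb R\times\mathbb R^N\to(-\infty,+\infty]$ is Borel and bounded below. We write $\mathcal D$ for the functional with $f=|\xi|^2$, whose domain is $H^1(\Omega)$, and we put

$$E_W(u)=\mathcal D(u)+\int_\Omega W(x,u)\,dx .$$

A *Ginzburg–Landau energy* is a functional

$$E(u)=\mathcal D(u)+\int_\Omega\big(a(u^2-b)^2-p(x)u\big)\,dx+c,\tag{1}$$

with constants $a,b>0$, $c\in\mathbb R$ and a load $p\in C_c^\infty(\Omega)$.

### 2.1. Recombinations and the closure theorems

Let $\mathcal L_k$ be the finite set of functions $\mathbb R^k\to\mathbb R$ obtained from the coordinates $\pi_1,\dots,\pi_k$ by the operations $\vee=\max$ and $\wedge=\min$. We identify a subset $z$ of $[k]=\{1,\dots,k\}$ with its indicator vector. Restriction to these vectors identifies $\mathcal L_k$ with the non-decreasing maps $\phi:2^{[k]}\to\{0,1\}$ such that $\phi(\emptyset)=0$ and $\phi([k])=1$. One has

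$$\phi(y)>t\iff\phi(\{i:y_i>t\})=1 .\tag{2}$$

**Definition 2.1.** A *recombination of order $k$* is a family of weights $\alpha_\phi\ge0$ ($\phi\in\mathcal L_k$) and $\beta_i>0$ ($i\in[k]$) such that

$$\sum_\phi\alpha_\phi\,\phi(y)=\sum_i\beta_i\,y_i\qquad\text{for all }y\in\mathbb R^k.\tag{3}$$

A functional $F$ satisfies $(R_k)$ if, for every recombination of order $l\le k$ and all $u_1,\dots,u_l$,

$$\sum_\phi\alpha_\phi\,F\big(\phi(u_1,\dots,u_l)\big)\le\sum_i\beta_i\,F(u_i),\tag{4}$$

with the convention $0\cdot\infty=0$. It satisfies $(R)$ if it satisfies $(R_k)$ for every $k$.

By (2), it is enough to check (3) on $\{0,1\}^k$, and (3) is equivalent to the identity between measures

$$\sum_\phi\alpha_\phi\,\delta_{\phi(y)}=\sum_i\beta_i\,\delta_{y_i}\qquad\text{for all }y\in\mathbb R^k.\tag{5}$$

In particular $\sum\alpha_\phi=\sum\beta_i$. Condition $(R_2)$ is *submodularity*:

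$$F(u\vee w)+F(u\wedge w)\le F(u)+F(w).$$

**Theorem 2.2.** *Let $N\ge3$ and $F:L^1(\Omega)\to[0,+\infty]$. The following assertions are equivalent:*

i) *$F$ is the Γ-limit of a sequence of integral functionals;*

ii) *$F$ is lower semicontinuous (l.s.c.) and satisfies $(R)$;*

iii) *$F$ is the Γ-limit of a sequence of Ginzburg–Landau energies (1).*

*If they hold and $F$ is coercive, the sequence in* iii) *can be chosen equi-coercive.*

Thus every coercive problem in this class is a limit, with convergence of the minimum values, of problems of the type $(\mathcal P_\lambda)$ in [1] with free boundary values. When a uniform lower bound is imposed on the integrands, the answer is as follows.

**Theorem 2.3.** *Let $N\ge3$ and $F:L^1(\Omega)\to[0,+\infty]$. The following assertions are equivalent:*

i) *$F$ is the Γ-limit of integral functionals with integrands $f_n(x,t,\xi)\ge|\xi|^2$;*

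ii) *$F$ is l.s.c., satisfies $(R)$, and $F\ge\mathcal D$;*

iii) *$F$ is the Γ-limit of energies $E_{W_n}$, where $W_n\ge0$ is continuous on $\overline\Omega\times\mathbb R$ and polynomial in $t$.*

In both theorems iii) ⇒ i) is obvious. The implication i) ⇒ ii) follows from the next lemma, together with the lower semicontinuity of Γ-limits and of $\mathcal D$.

**Lemma 2.4.** *In any dimension, an integral functional satisfies (4) with equality when the $u_i$ belong to $W^{1,1}(\Omega)$. Every non-negative Γ-limit of integral functionals satisfies $(R)$.*

**Proof.** Two Sobolev functions have the same gradient a.e. on the set where they agree. Hence for a.e. $x$ there is a function $h_x$ on the finite set $\{u_i(x)\}$ such that

$$f\big(x,\phi(u)(x),\nabla\phi(u)(x)\big)=h_x\big(\phi(u)(x)\big)\quad\text{for all }\phi.$$

Integrating $h_x$ against (5), and then over $\Omega$, gives the equality.

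Let $I_n$ Γ-converge to $F\ge0$. We may assume that all $F(u_i)$ are finite. For recovery sequences $u_i^n$ we have $\phi(u^n)\to\phi(u)$ in $L^1$, so

$$\sum\alpha_\phi F(\phi(u))\le\liminf_n\sum\alpha_\phi I_n(\phi(u^n))=\lim_n\sum\beta_iI_n(u_i^n)=\sum\beta_iF(u_i).\qquad\square$$

**Remark.** Condition ii) of Theorem 2.2 is stable under sums. It holds for the l.s.c. envelope of any non-negative integral functional, and for the constraint $u\in\{0,1\}$ a.e. It also holds for

$$\iint_{\Omega\times\Omega} K(x,x')\,\psi\big(u(x)-u(x')\big)\,dx\,dx',$$

where $K\ge0$ is measurable and $\psi:\mathbb R\to[0,\infty)$ is convex. To see this, apply Lemma 2.4 to $\int_0^1\psi(w')$ and the affine functions joining $u_i(x')$ to $u_i(x)$, and use Jensen's inequality.

### 2.2. A linear certificate

**Lemma 2.5.** *Let $f:\mathcal L_k\to[0,\infty)$ satisfy $\sum\alpha_\phi f(\phi)\le\sum\beta_if(\pi_i)$ for every recombination of order $k$. Then there are numbers $c_{z,i}\ge0$ ($z\subset[k]$, $i\notin z$) such that the linear form*

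$$\ell(\psi)=\sum_{z,i}c_{z,i}\big(\psi(z\cup\{i\})-\psi(z)\big)\tag{6}$$

*satisfies $\ell\ge f$ on $\mathcal L_k$ and $\ell(\pi_i)=f(\pi_i)$ for all $i$. In particular $\sum_{z,i}c_{z,i}=\sum_if(\pi_i)$.*

**Proof.** We work in the space of functions $\psi:2^{[k]}\to\mathbb R$ with $\psi(\emptyset)=0$. Suppose that no linear form satisfies $\ell(\phi)\ge f(\phi)$ for all $\phi$ and $\ell(\pi_i)\le f(\pi_i)$ for all $i$. By Farkas' lemma there are $\alpha_\phi,\beta_i\ge0$ with

$$\sum\alpha_\phi\phi=\sum\beta_i\pi_i,\qquad\sum\alpha_\phi f(\phi)>\sum\beta_if(\pi_i).$$

Adding $1$ to each $\beta_i$ and to each $\alpha_{\pi_i}$, we obtain a recombination that contradicts the assumption.

So $\ell$ exists. A non-decreasing $\psi$ is a non-negative combination of elements of $\mathcal L_k$, namely the indicators of its level sets. Hence $\ell\ge0$ on the cone defined by the inequalities $\psi(z\cup\{i\})-\psi(z)\ge0$. A second application of Farkas' lemma gives (6). $\square$

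### 2.3. Composing approximations

Γ-convergence in $L^1$ is not metrizable, so iterated limits need some care. We use a variant of the epigraphical distance of [18].

Let $\delta\in(0,1)$. Two functionals $E,E'$ with values in $(-\infty,+\infty]$ are *$\delta$-close* if, for each $u$ with $E(u)\le1/\delta$, there is $u'$ with

$$\|u-u'\|_{L^1}\le\delta,\qquad E'(u')\le E(u)+\delta,$$

and the same holds with $E$ and $E'$ exchanged. Two facts are immediate from the definition.

- Two functionals that are $\delta/2$-close to a third one are $\delta$-close.
- If $E_n$ and $E_n'$ are $\delta_n$-close with $\delta_n\to0$, the two sequences have the same Γ-limits, and one is equi-coercive if the other is.

**Lemma 2.6.** *If $(E_n)$ is equi-coercive and Γ-converges to $E>-\infty$, then for each $\delta$ the functionals $E_n$ and $E$ are $\delta$-close for large $n$.*

**Proof.** Suppose that the first requirement fails at points $u_n$ along a subsequence. A further subsequence converges to some $u$ with $E(u)\le\liminf E_n(u_n)$, and $u'=u$ gives a contradiction.

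Suppose that the second requirement fails at points $u_n$. As the Γ-limit of an equi-coercive sequence, $E$ is coercive. We may thus assume $u_n\to u$ and $E(u)\le\liminf E(u_n)$. A recovery sequence for $u$ gives a contradiction. $\square$

## 3. Approximation by multi-well potentials

Let $\mathcal W$ be the set of polynomials in $t$ of even degree at least two, with a positive constant leading coefficient and other coefficients in $C(\overline\Omega)$.

**Proposition 3.1.** *Let $N\ge3$, and let $F:L^1(\Omega)\to[0,+\infty]$ be l.s.c. and satisfy $(R)$. There are non-negative $W_k\in\mathcal W$ and constants $C_k\ge0$ such that $E_{W_k}-C_k$ Γ-converges to $F$. This sequence is equi-coercive if $F$ is coercive. If $F\ge\mathcal D$, one can take $C_k\to0$.*

The last assertion completes the proof of Theorem 2.3. The idea is to confine the graph of $u$ to the union of the graphs of $k$ functions $y_1,\dots,y_k$. We arrange these so that the only Sobolev functions left are the $\phi(y)$, $\phi\in\mathcal L_k$.

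Let $k\ge2$ and let $y:\Omega\to\mathbb R^k$ be Lipschitz. For $\emptyset\ne z\subsetneq[k]$, define the *gap*

$$\theta_z=\Big(\min_{i\in z}y_i-\max_{i\notin z}y_i\Big)^+,\qquad U_z=\{\theta_z>0\}.$$

We have $\theta_z\theta_{z'}=0$ unless $z$ and $z'$ are comparable for inclusion. By (2),

$$\phi(y)=\min_iy_i+\sum_z\phi(z)\,\theta_z .\tag{7}$$

Conversely, take a Lipschitz function $y_0$ and non-negative Lipschitz functions $\theta_z$ with $\theta_z\theta_{z'}=0$ for incomparable $z,z'$. Then $y_i=y_0+\sum_{z\ni i}\theta_z$ defines a map with minimum $y_0$ and gaps $\theta_z$.

We say that $y$ is *linked* if:

(a) each of the $k!$ strict orderings of $y_1,\dots,y_k$ occurs on a set of positive measure;

(b) each $U_z$ is connected.

**Lemma 3.2.** *Let $y$ be linked, and let $u\in H^1(\Omega)$ satisfy $u(x)\in\{y_1(x),\dots,y_k(x)\}$ a.e. Then $u=\phi(y)$ for a unique $\phi\in\mathcal L_k$.*

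**Proof.** On $U_z$, the function $\min\{1,(u-\max_{i\notin z}y_i)^+/\theta_z\}$ is locally $H^1$ and takes only the values $0$ and $1$. By (b), it equals a constant $\phi(z)$ a.e. Thus $\phi(z)=1$ means that $u$ lies above the gap $\theta_z$ throughout $U_z$.

If $z\subsetneq z'$, then $U_z\cap U_{z'}$ has positive measure by (a), and on this set the gap $\theta_z$ lies above the gap $\theta_{z'}$. Hence $\phi(z)\le\phi(z')$. With $\phi(\emptyset)=0$ and $\phi([k])=1$, we get $\phi\in\mathcal L_k$.

At a.e. point, $u-\min_iy_i$ is the sum of the gaps lying below $u$. So $u=\phi(y)$ by (7). Uniqueness follows from (a). $\square$

**Lemma 3.3.** *If $N\ge3$, linked maps are dense in $H^1(\Omega;\mathbb R^k)$.*

**Proof.** We start from a Lipschitz map and modify its gaps finitely many times, each time by an arbitrarily small amount in $H^1$. We use two elementary facts.

First, let $\gamma\subset\Omega$ be a point or a compact polygonal arc. Since $N\ge3$, the set $\gamma$ has zero capacity and does not disconnect any connected open set. In particular there are Lipschitz functions $0\le\chi_n\le1$, equal to $1$ near $\gamma$ and supported within distance $1/n$ of it, such that $\chi_n\to0$ in $H^1$.

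Second, if $\theta\ge0$ is Lipschitz and $C$ is a union of components of $\{\theta>0\}$, then $\theta\mathbf 1_C$ is Lipschitz, with gradient $\mathbf 1_C\nabla\theta$.

*Step 1.* Take for $\gamma$ a point, and multiply all gaps by $1-\chi_n$. They now vanish on an open set. In this set choose $k!$ disjoint balls, one for each maximal chain of non-empty proper subsets of $[k]$. In each ball, add the same small bump to the gaps of the corresponding chain. Now (a) holds. It persists under small $L^1$ perturbations, so we can preserve it in the next steps.

*Step 2.* By the second fact and dominated convergence, we may discard all but finitely many components of each $U_z$.

*Step 3.* Suppose that some $U_z$ is disconnected, and let $\gamma$ be a polygonal arc joining two of its components. For $z'\ne z$ and each component $C$ of $U_{z'}$, fix a point $x_C\in C\setminus\gamma$. For large $n$, let $C^n$ be the component of $C\cap\{\chi_n<1\}$ containing $x_C$. Every point of $C\setminus\gamma$ can be joined to $x_C$ by a compact path in $C\setminus\gamma$, so $\mathbf 1_{C^n}\to\mathbf 1_C$ a.e. Set

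$$\theta_{z'}^n=(1-\chi_n)\,\theta_{z'}\sum_C\mathbf 1_{C^n}\quad(z'\ne z),\qquad\theta_z^n=\theta_z+\big(r_n-\operatorname{dist}(\cdot,\gamma)\big)^+ .$$

Here $r_n\to0$ is so small that the last term is supported in $\Omega\cap\{\chi_n=1\}$.

These functions are Lipschitz and converge in $H^1$ to the former gaps. They are again a family of gaps, because all the $\theta^n_{z'}$, $z'\neq z$, vanish where $\theta_z$ has been increased. The number of components of $U_z$ has decreased, and that of every other $U_{z'}$ is unchanged. After finitely many repetitions, (b) holds. $\square$

**Proof of Proposition 3.1.** If $F\equiv+\infty$, take $W_k=t^2+k$ and $C_k=0$. Otherwise choose a sequence $(u_i)$ such that the pairs $(u_i,F(u_i))$ are dense in $\{(w,F(w)):F(w)<\infty\}$.

Fix $k\ge2$ and write $u=(u_1,\dots,u_k)$. By submodularity, $F(\phi(u))<\infty$ for all $\phi\in\mathcal L_k$. Lemma 3.3 provides a linked map $y$ such that $\|\phi(y)-\phi(u)\|_{L^1}\le1/k$ for all $\phi$. Put

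$$C_k=\max_\phi\big(\mathcal D(\phi(y))-F(\phi(u))\big)^+ .$$

If $F\ge\mathcal D$, then $u\in H^1$. Since $\vee$ and $\wedge$ are continuous in $H^1$, we can in that case choose $y$ so that $C_k\le1/k$.

The function $f(\phi)=F(\phi(u))-\mathcal D(\phi(y))+C_k$ is non-negative. It satisfies the assumption of Lemma 2.5, by $(R)$ and the equality in Lemma 2.4. Let $\ell$ and $c_{z,i}$ be given by Lemma 2.5. Define

$$\Phi_k(\phi(y))=\mathcal D(\phi(y))+\ell(\phi)-C_k\quad(\phi\in\mathcal L_k),\qquad\Phi_k=+\infty\ \text{ elsewhere}.$$

Then

$$\Phi_k(\phi(y))\ge F(\phi(u))\quad\text{for all }\phi,\qquad\Phi_k(y_i)=F(u_i)\quad\text{for }i\le k.\tag{8}$$

The first relation and the lower semicontinuity of $F$ give $\Gamma\text{-}\liminf\Phi_k\ge F$. The same relation gives equi-coercivity when $F$ is coercive. The second gives $\Gamma\text{-}\limsup\Phi_k\le F$ at each $u_i$, hence everywhere, since the upper Γ-limit is l.s.c. Thus $\Phi_k$ Γ-converges to $F$.

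It remains to approximate $\Phi_k$. By (a), for each pair $(z,i)$ with $i\notin z$ there is a non-empty open set on which the $y_j$ are distinct and $\{j:y_j>y_i\}=z$. By (2), on this set $\phi(y)=y_i$ if and only if $\phi(z\cup\{i\})-\phi(z)=1$. Let $\rho_{z,i}$ be a smooth probability density compactly supported there, and put

$$V(x,t)=\sum_{z,i}c_{z,i}\,\rho_{z,i}(x)\prod_{j\ne i}\Big(\frac{t-y_j(x)}{y_i(x)-y_j(x)}\Big)^2,\qquad W^M=V+M\prod_{i=1}^k\big(t-y_i(x)\big)^2 .$$

Then $0\le W^M\in\mathcal W$, and $\int_\Omega W^M(x,\phi(y))\,dx=\ell(\phi)$ for all $\phi$.

As $M\to\infty$, functions with bounded energy $E_{W^M}$ are bounded in $H^1$. By Fatou's lemma and Lemma 3.2, their limit points have the form $\phi(y)$. Since $E_V$ is l.s.c., the functionals $E_{W^M}-C_k$ Γ-converge equi-coercively to $\Phi_k$. By Lemma 2.6 they are $1/k$-close to $\Phi_k$ for some $M$, and we take $W_k=W^M$. $\square$

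## 4. Reduction to a double well and a load

Let $\mathcal C$ be the set of functionals which, for every $\delta$, are $\delta$-close to a Ginzburg–Landau energy. It is stable under the addition of constants. It contains every functional that is arbitrarily close to its members. By Lemma 2.6, it is therefore closed under equi-coercive Γ-convergence to limits that do not take the value $-\infty$.

**Proposition 4.1.** *If $N\ge3$, then $E_W\in\mathcal C$ for every $W\in\mathcal W$.*

We shall use fine mixtures. Given finitely many bounded, possibly vector-valued, functions $\zeta^l$ and proportions $\lambda_l$, cut $\Omega$ into thin parallel slabs and use $\zeta^l$ on a proportion $\lambda_l$ of them. After smoothing and cutting off near the boundary, we obtain a uniformly bounded sequence $\zeta_n\in C_c^\infty(\Omega)$ such that

$$P(\zeta_n)\overset{*}{\rightharpoonup}\sum_l\lambda_lP(\zeta^l)\quad\text{in }L^\infty(\Omega),\quad\text{for every continuous }P.$$

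Non-negative components can be kept non-negative.

**Proof.** We enlarge the class of potentials in four steps.

*Step 1: $W=at^4+q(x)t^2+h(x)t$, with $a>0$ constant and $q,h\in L^\infty$.*

By approximation of the load in $L^2$, the energies (1) with $p\in L^\infty$ belong to $\mathcal C$. Fix $b>0$ with $q+2ab\ge0$. For $\zeta\in C_c^\infty(\Omega)$ put

$$E^\zeta(v)=\mathcal D(v)+\int_\Omega\big(av^4+4a\zeta v^3+(6a\zeta^2-2ab)v^2+hv\big)\,dx .$$

The potential differs from $a((v+\zeta)^2-b)^2$ by an affine function of $v$. Moreover

$$\mathcal D(u-\zeta)=\mathcal D(u)+2\int_\Omega u\,\Delta\zeta\,dx+\mathcal D(\zeta).$$

Hence $u\mapsto E^\zeta(u-\zeta)$ has the form (1) with a bounded load.

Let $s=\sqrt{(q+2ab)/(6a)}$ and $\eta\in(0,1)$. Mix $s/\sqrt\eta$, $-s/\sqrt\eta$ and $0$ in the proportions $\eta/2$, $\eta/2$ and $1-\eta$. Then

$$\zeta_n\overset{*}{\rightharpoonup}0,\qquad6a\zeta_n^2-2ab\overset{*}{\rightharpoonup}q,\qquad\|\zeta_n\|_{L^1}\to\sqrt\eta\,\|s\|_{L^1}.$$

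A sequence with bounded energies $E^{\zeta_n}$ is bounded in $H^1\cap L^4$, hence relatively compact in $L^3$. The terms of degree at most three therefore pass to the limit, and $E^{\zeta_n}$ Γ-converges equi-coercively to $E_W$. The translation by $\zeta_n$ is as small as we wish in $L^1$ when $\eta$ is small. So $E_W\in\mathcal C$.

*Step 2: $W$ is a quartic polynomial with bounded coefficients, whose leading coefficient $\kappa$ satisfies $\inf\kappa>0$.*

Up to a function of $x$, we can write $W=\kappa(t-m)^4+qt^2+ht$ with $m,q,h\in L^\infty$. Let $\psi\ge1$ and $\mu$ be such that $\psi-1$ and $\mu$ belong to $C_c^\infty(\Omega)$. Consider

$$E^{\psi,\mu}(w)=\int_\Omega\big(\psi^2|\nabla w|^2+a\psi^4(w-\mu)^4+qw^2+hw\big)\,dx .$$

Jacobi's classical substitution gives

$$\int_\Omega\psi^2|\nabla w|^2\,dx=\mathcal D(\psi w)+\int_\Omega\frac{\Delta\psi}{\psi}\,(\psi w)^2\,dx .$$

As a function of $u=\psi(w-\mu)$, the energy $E^{\psi,\mu}$ is therefore of the type treated in Step 1, up to a constant.

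For small $\eta$, take $a=\sqrt\eta$. Mix the pairs $(\psi,\mu)=\big((\kappa/(a\eta))^{1/4},m\big)$ and $(1,0)$ in the proportions $\eta$ and $1-\eta$. For a fine mixture,

$$\|\psi-1\|_{L^2}^2=O(\eta^{1/4}),\qquad\|\psi\mu\|_{L^1}=O(\eta^{5/8}).$$

The weak-star limit of $a\psi^4\mu^j$ is $\kappa m^j+O(a)$. By Rellich's theorem, weak-star convergence in $L^\infty$ implies norm convergence in $(W^{1,1})^*$. A diagonal choice thus gives $a_n,\psi_n,\mu_n$ such that $\psi_n\to1$ in $L^2$, $\psi_n\mu_n\to0$ in $L^1$, and

$$a_n\psi_n^4\mu_n^j\to\kappa m^j\quad\text{in }(W^{1,1}(\Omega))^*,\qquad0\le j\le4.\tag{9}$$

Write $E_n=E^{\psi_n,\mu_n}$, with $a=a_n$. We have $\psi_n\ge1$ and $(w-\mu_n)^4\ge2A(w-\mu_n)^2-A^2$. Fix $A$ large compared with $\|q\|_\infty/\inf\kappa$, and test (9) with $1$, $w$ and $w^2$. This yields, for large $n$,

$$E_n(w)\ge\tfrac12\|w\|_{H^1}^2-C .$$

Let $w_n\rightharpoonup w$ in $H^1$. For $s\in C^\infty(\overline\Omega)$, convexity and (9) give

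$$\liminf_n\int_\Omega a_n\psi_n^4(w_n-\mu_n)^4\,dx\ge\int_\Omega\kappa\big[(s-m)^4+4(s-m)^3(w-s)\big]\,dx .$$

This extends to all $s\in L^\infty$ by dominated convergence. Taking for $s-m$ the truncations of $w-m$, we obtain $\liminf E_n(w_n)\ge E_W(w)$. On the other hand, $E_n(w)\to E_W(w)$ for $w\in C^\infty(\overline\Omega)$, and these functions are dense in $H^1\cap L^4$.

Hence $E_n$ Γ-converges equi-coercively to $E_W$. Finally, $\psi_n(w-\mu_n)-w\to0$ in $L^1$, uniformly for $w$ bounded in $L^2$. So $E_W\in\mathcal C$.

*Step 3: potentials with concave corners,*

$$W=\Lambda t^2+h(x)t+e(x)-\sum_{l=1}^L\omega_l(x)\,|t-t_l|,\qquad\Lambda>0,\quad h,e,\omega_l\in L^\infty,\quad\omega_l\ge0.\tag{10}$$

We may assume $e=0$. The corners will be produced by small inclusions, as in perforated domains [19], with two admissible values on each inclusion.

Consider the cubes $Q\subset\Omega$ of a grid of small mesh $\sigma$. In the interior of each cube, place $L$ disjoint closed balls $B_j$, $j=(Q,l)$, of radius $\rho=\sigma^{1+1/N}$. Put $c_j=\int_Q\omega_l$ and $\tau_j=t_l$. Let $\bar v_j$ be the mean of $v$ on $\partial B_j$, and let $\Omega_\sigma=\Omega\setminus\bigcup_jB_j$. On $H^1(\Omega)$ define

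$$A_\sigma(v)=\mathcal D(v)+\int_{\Omega_\sigma}(\Lambda v^2+hv)\,dx,\qquad E_\sigma(v)=A_\sigma(v)-\sum_jc_j\,|\bar v_j-\tau_j| .$$

The Sobolev–Poincaré inequality on $Q$ and the trace inequality on $B_j$ give

$$\int_Q|v-\bar v_j|^2\,dx\le C\sigma^N\rho^{2-N}\int_Q|\nabla v|^2\,dx=C\sigma^{1+2/N}\int_Q|\nabla v|^2\,dx .$$

The volume of the balls, and that of the part of $\Omega$ not covered by the cubes, tend to zero. Hence

$$|E_\sigma(v)-E_W(v)|\le o(1)\,\big(1+\|v\|_{H^1}^2\big)\quad\text{as }\sigma\to0.\tag{11}$$

Since $E_W\ge c\|\cdot\|_{H^1}^2-C$ with $c>0$, the functional $E_\sigma$ is arbitrarily close to $E_W$ for small $\sigma$.

Fix $\sigma$, and let $B_j^r$ be the ball concentric with $B_j$ of radius $r<\rho$. Let $E_{\sigma,r}$ be $E_\sigma$ restricted to the functions with $v=\tau_j$ on each $B_j^r$. Points have zero capacity and $E_\sigma$ is continuous on $H^1$. So $E_{\sigma,r}$ Γ-converges equi-coercively to $E_\sigma$ as $r\to0$.

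Let $G_j$ be the continuous function equal to $1$ on $B_j^r$, equal to $0$ outside $B_j$, and harmonic in between. Put $\gamma=\mathcal D(G_j)$ and $d_j=c_j/(2\gamma)$. Define

$$\widetilde E(u)=A_\sigma(u)-\gamma\sum_jd_j^2$$

if on each $B_j^r$ the function $u$ equals one of the constants $\tau_j\pm d_j$, and $\widetilde E(u)=+\infty$ otherwise. Up to a constant, $\widetilde E$ is the equi-coercive Γ-limit of

$$A_\sigma(u)+\frac1n\int_\Omega u^4\,dx+n\sum_j\int_{B_j^r}\big((u-\tau_j)^2-d_j^2\big)^2\,dx .$$

Indeed, a two-valued $H^1$ function on a ball is constant, and the upper bound follows by truncation. By Step 2, $\widetilde E\in\mathcal C$.

The functions of finite energy $\widetilde E$ are those of the form $u=v+\sum_js_jd_jG_j$, with $s_j=\pm1$ and $v=\tau_j$ on $B_j^r$. For such $v$ one has $\int\nabla v\cdot\nabla G_j=\gamma(\tau_j-\bar v_j)$. Therefore

$$\widetilde E(u)=A_\sigma(v)+\sum_js_jc_j(\tau_j-\bar v_j),$$

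and the minimum over the signs is exactly $E_{\sigma,r}(v)$.

The function $G_j/\gamma$ is bounded by the Green function of $B_j$ with pole at the center, whose integral is $\rho^2/(2N)$. Thus

$$\|u-v\|_{L^1}\le\frac{\rho^2}{4N}\sum_jc_j\le C\rho^2,$$

uniformly in $r$. So $\widetilde E$ and $E_{\sigma,r}$ are $C\rho^2$-close. Choosing first $\sigma$ and then $r$ small, we conclude that $E_W\in\mathcal C$.

*Step 4: $W\in\mathcal W$.*

Choose $\Lambda_n\ge1$ such that $t\mapsto\Lambda_nt^2-W(x,t)$ is convex on $[-n,n]$ for all $x$. Let $P_n(x,\cdot)$ be its piecewise affine interpolant on a fine subdivision of $[-n,n]$, with the two end pieces extended to infinity. Then $W_n=\Lambda_nt^2-P_n$ has the form (10), and we may assume $|W_n-W|\le1/n$ for $|t|\le n$.

For large $n$, the function $W(x,\cdot)$ is increasing on $[n-1,\infty)$ and decreasing on $(-\infty,1-n]$. It follows that

$$W_n(x,t)\ge W(x,\pm n)+(|t|-n)^2\quad\text{for }\pm t\ge n.$$

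Hence $W_n\ge ct^2-C$ uniformly, with $c>0$, and $(E_{W_n})$ is equi-coercive. It Γ-converges to $E_W$. The lower bound is Fatou's lemma. The upper bound is clear for bounded functions, and follows in general by truncation. $\square$

**End of the proof of Theorem 2.2.** Assume ii), and let $W_k,C_k$ be given by Proposition 3.1. By Proposition 4.1, there is a Ginzburg–Landau energy that is $1/k$-close to $E_{W_k}-C_k$. These energies Γ-converge to $F$, and they are equi-coercive if $F$ is coercive. $\square$

## 5. The co-area formula and the higher inequalities

We recall the convexification of [1]. Let $\mathbf 1_u(x,t)$ be the indicator of $\{u(x)>t\}$. Given $F$, let $G$ be the largest convex, weakly-star l.s.c. functional on $L^\infty(\Omega\times\mathbb R)$ such that $G(\mathbf 1_u)\le F(u)$ for all $u$. The co-area formula of [1, Theorem 3.2], which recovers minimizers of $F$ from those of $G$, reads

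$$G(v)=\int_0^1F(u_s)\,ds\quad\text{whenever }G(v)<\infty,\qquad u_s(x)=\inf\{t:v(x,t)\le s\}.\tag{12}$$

The next statement is a version of a known principle of Lovász [20]; see also [21], [22]. We include a proof adapted to this setting.

**Proposition 5.1.** *A coercive functional $F:L^1(\Omega)\to[0,+\infty]$ satisfies (12) if and only if it satisfies $(R_2)$.*

**Proof.** Applying (12) to $v=(\mathbf 1_u+\mathbf 1_w)/2$ and using the convexity of $G$, we get $(R_2)$.

Conversely, let $G(v)<\infty$. There are finite averages of indicators $\mathbf 1_{u_i^n}$ converging to $v$, such that the corresponding averages of $F(u_i^n)$ tend to $G(v)$. By rational approximation and repetition, we may take equal weights. Replacing pairs by their maximum and minimum, we can sort each family $(u_i^n)_i$. This leaves the first average unchanged and does not increase the second.

By coercivity, the empirical measures of these families are tight on $L^1(\Omega)$. A limit point $\nu$ satisfies $\int\mathbf 1_u\,d\nu=v$ and $\int F\,d\nu\le G(v)$, and its support is totally ordered. The map $u\mapsto\int_\Omega u$ is strictly increasing on this support, so $\nu$ is the law of a non-increasing family $(w_s)_{0<s<1}$. Then $v(x,t)=|\{s:w_s(x)>t\}|$, that is, $w_s=u_s$ for a.e. $s$. Hence $\int_0^1F(u_s)\,ds\le G(v)$, and Jensen's inequality gives the reverse inequality. $\square$

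One might hope that (12) characterizes the limits of integral functionals. It does not, even if we ask only to reproduce the set of functions of finite energy.

**Theorem 5.2.** *Let $N\ge1$ and $k\ge2$. There is a convex coercive functional $F\ge\mathcal D$ satisfying $(R_k)$, and hence (12), such that no non-negative Γ-limit $H$ of integral functionals has $\{H<\infty\}=\{F<\infty\}$.*

The proof uses a finite construction. Conditions $(R_k)$ and $(R)$ make sense for set functions, with $\cup,\cap$ in place of $\vee,\wedge$. The use of expanders to build submodular functions is inspired by [23].

**Lemma 5.3.** *Let $k,r\ge2$ be integers. There are a finite set $V$, subsets $L_1,\dots,L_m$ and $S_1,\dots,S_s$ of $V$, and a non-decreasing $h:2^V\to[0,r]$ satisfying $(R_k)$, with*

$$h(\emptyset)=0,\qquad h(L_i)\le2,\qquad h(S_j)=r,$$

*such that every non-decreasing $g:2^V\to[0,\infty)$ satisfying $(R)$ obeys*

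$$\min_jg(S_j)\le48\max_ig(L_i).\tag{13}$$

**Proof.** *Step 1: the sets.* Let $n$ be large, $m=\lceil n\log^2n\rceil$ and $d=m/(6n)$. In $[r]\times[n]$, let $L_1,\dots,L_m$ be the graphs of independent uniformly distributed maps $[r]\to[n]$. Write $\mathcal N(X)=\{i:L_i\cap X\ne\emptyset\}$.

If $|X|\le2n$, then $L_i$ meets $X$ with probability at least $1-e^{-|X|/n}\ge|X|/(3n)$. By Chernoff's bound, $|\mathcal N(X)|<d|X|$ has probability at most $e^{-m|X|/(24n)}$. There are at most $(rn)^j$ sets of size $j$. So with probability tending to one,

$$|\mathcal N(X)|\ge d|X|\quad\text{whenever }|X|\le2n.\tag{14}$$

Consider the bipartite incidence graph between points and indices $i$. Its expected number of cycles of length $2j$ is at most $(rm/n)^j$. The expected number of columns $[r]\times\{l\}$ containing two points of some $L_i$ is at most $r^2m/n$. For $j\le kr$, these bounds are $o(n)$.

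We can thus fix an outcome satisfying (14) and delete at most $n/2$ columns, so that no such column and no cycle of length at most $2kr$ remains. Let $S_1,\dots,S_s$ be the remaining columns, let $V$ be their union, and replace $L_i$ by $L_i\cap V$. Then (14) still holds for $X\subset V$, and $m\le12ds$.

*Step 2: the function $h$.* Call a pair $(X,I)$, with $X\subset V$ and $I\subset[m]$, *closed* if $L_i\subset X$ for all $i\in I$. Give it the weight

$$w(X,I)=|X|+\sum_{i\in I}(2-|L_i|).$$

If $|I|\le kr$, the incidence graph on $X\sqcup I$ is a forest. In that case $w(X,I)$ equals $|I|$ plus the number of components. Define

$$h(S)=\min\Big\{r,\ \min\{w(X,I):(X,I)\text{ closed},\ S\subset X,\ |I|\le r\}\Big\}.$$

This function is non-negative and non-decreasing, with $h(\emptyset)=0$ and $h(L_i)\le2$. If $S_j\subset X$, at least $r-|I|$ points of $S_j$ are isolated in the forest. Hence $h(S_j)=r$.

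Let $A_1,\dots,A_l\subset V$ with $l\le k$. For each $\nu$ with $h(A_\nu)<r$, choose an optimal pair $(X_\nu,I_\nu)$. Let $J=\bigcup I_\nu$, so that $|J|\le kr$. Extend $w$ to an additive set function on $T=V\sqcup J\sqcup\{*\}$ by requiring $w(T)=r$.

The closed pairs with $I\subset J$, together with $T$, form a lattice of subsets of $T$. Every member $B$ of this lattice satisfies $h(B\cap V)\le w(B)$, because $w(X,I)\ge|I|>r$ when $|I|>r$. Put $B_\nu=X_\nu\sqcup I_\nu$ if $h(A_\nu)<r$, and $B_\nu=T$ otherwise. For a recombination of order $l$, additivity of $w$ gives

$$\sum\alpha_\phi h(\phi(A))\le\sum\alpha_\phi w(\phi(B))=\sum\beta_\nu w(B_\nu)=\sum\beta_\nu h(A_\nu).$$

*Step 3: proof of (13).* Put $\rho=ds/2$. For $z\subset[m]$ with $|z|\le\rho$, and for $0<\lambda\le d/2$, let $M(z,\lambda)$ be the minimum of

$$e_z(X)=|\mathcal N(X)\setminus z|-\lambda|X|$$

over the sets $X\subset V$ with $|X|\le2s$. A minimizer satisfies $e_z(X)\le0$, so $|X|\le2|z|/d\le s$ by (14). For $z\subset z'$, counting each index separately shows that

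$$e_z(X\cap X')+e_{z'}(X\cup X')\le e_z(X)+e_{z'}(X').$$

The union of a minimizer for $z$ and a minimizer for $z'$ is therefore a minimizer for $z'$. Hence there is a largest minimizer $X(z,\lambda)$, and it is non-decreasing in $z$. It is empty for $z=\emptyset$. It contains $p$ whenever $\mathcal N(\{p\})\subset z$, since otherwise adding $p$ would lower $e_z$.

Let $\omega_p(z)$ be the proportion of $\lambda\in(0,d/2]$ for which $p\in X(z,\lambda)$. The function $M(z,\cdot)$ is piecewise affine, has slope $-|X(z,\lambda)|$, and tends to $0$ as $\lambda\to0$. Thus

$$\sum_p\omega_p(z)=-\frac2d\,M(z,d/2).$$

This sum increases by at most $2/d$ when one index is added to $z$. Set

$$\psi_j(z)=\min\Big\{1,\ \frac{|z|}\rho+\sum_{p\in S_j}\omega_p(z)\Big\}\ \text{ if }|z|\le\rho,\qquad\psi_j(z)=1\ \text{ otherwise}.$$

Each $\psi_j$ is non-decreasing, with $\psi_j(\emptyset)=0$ and $\psi_j(\mathcal N(\{p\}))=1$ for $p\in S_j$. Since the $S_j$ are disjoint,

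$$\sum_j\big(\psi_j(z\cup\{i\})-\psi_j(z)\big)\le\frac s\rho+\frac2d=\frac4d.\tag{15}$$

This also holds when $|z|\le\rho<|z|+1$, because each increment is then at most $1/\rho$.

Apply Lemma 2.5 to $f(\phi)=g(\phi(L_1,\dots,L_m))$. For $0<t<1$, the function $\phi=\mathbf 1_{\{\psi_j>t\}}$ belongs to $\mathcal L_m$, and $\phi(L_1,\dots,L_m)\supset S_j$. Hence $g(S_j)\le\ell(\phi)$. Integrating in $t$ and using (15), we obtain

$$\sum_jg(S_j)\le\sum_j\ell(\psi_j)\le\frac4d\sum_{z,i}c_{z,i}=\frac4d\sum_ig(L_i).$$

Since $m\le12ds$, (13) follows. $\square$

**Proof of Theorem 5.2.** For $n\ge1$, let $(V_n,h_n)$ be given by Lemma 5.3 with $r=4^n$, the sets $V_n$ being disjoint. For $p\in\bigcup V_n$, choose disjoint open balls $B_p\subset\Omega$. Choose also Lipschitz functions $b_p$, positive in $B_p$ and zero outside, with $\sum_p\|b_p\|_{H^1}<\infty$. Put $b_S=\sum_{p\in S}b_p$ and $a_p(u)=\operatorname{ess\,sup}_{B_p}u^+/b_p$. Define

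$$F(u)=\mathcal D(u)+\|u\|_{L^1}+\sum_n2^{-n}\int_0^\infty h_n\big(\{p\in V_n:a_p(u)>t\}\big)\,dt .$$

Each $a_p$ is convex and l.s.c. The integral is a convex non-decreasing function of $(a_p)$, being the Lovász extension of $h_n$ [20]. So $F$ is convex, l.s.c. and coercive. By (2),

$$\{p:a_p(\phi(u))>t\}\subset\phi\big(\{p:a_p(u_1)>t\},\dots,\{p:a_p(u_l)>t\}\big).$$

Therefore $F$ inherits $(R_k)$ from the $h_n$.

Suppose that $H\ge0$ is l.s.c., satisfies $(R)$ and has the same domain as $F$. After adding $\mathcal D+\|\cdot\|_{L^1}$, we may assume that $H$ is coercive. The set function

$$g(S)=\inf\{H(w):w\ge b_S\}$$

is non-decreasing and finite on finite sets. It satisfies $(R)$, because $\phi$ is monotone and $\phi(b_{S_1},\dots,b_{S_l})=b_{\phi(S_1,\dots,S_l)}$.

Start from $A_0=\emptyset$. Given $A_{n-1}$, put $g_n(S)=g(A_{n-1}\cup S)-g(A_{n-1})$ for $S\subset V_n$. This function is non-negative, non-decreasing and satisfies $(R)$. By (13), there are $L^n,S^n\subset V_n$ with

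$$h_n(L^n)\le2,\qquad h_n(S^n)=4^n,\qquad g_n(S^n)\le48\,g_n(L^n).$$

Let $A_n=A_{n-1}\cup L^n$ and $A=\bigcup A_n$. Since $F(b_A)<\infty$, we have $\sum_ng_n(L^n)\le H(b_A)<\infty$.

Put $R_n=A_n\cup S^1\cup\dots\cup S^n$. Submodularity gives

$$g(R_n)-g(R_{n-1})\le g_n(L^n\cup S^n)\le49\,g_n(L^n).$$

So $g(R_n)$ is bounded. By coercivity, there is $w$ with $H(w)<\infty$ and $w\ge b_{S^n}$ for every $n$. Then $F(w)\ge\sum_n2^{-n}4^n=\infty$, a contradiction. Lemma 2.4 concludes the proof. $\square$

## 6. Perspectives and open problems

### 6.1. The planar case

Lemma 3.3 uses the third dimension to let connections pass each other. In the plane, the equi-coercive form of Theorem 2.2 is false.

**Proposition 6.1.** *If $N=2$, there is a coercive $F\ge0$ satisfying $(R)$ that is not the Γ-limit of any equi-coercive sequence of Ginzburg–Landau energies.*

**Proof.** Choose disjoint balls $Q_i,Q_e\subset\Omega$, indexed by the vertices $i$ and the edges $e$ of the complete graph $K_5$. Consider the unions of these balls which contain $Q_e$ whenever they contain $Q_i$ for some $i\in e$. Their indicators form a finite lattice $\mathcal E$. Let $F=0$ on $\mathcal E$ and $F=+\infty$ elsewhere. Then $F$ is coercive and satisfies $(R)$.

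Suppose that $E_n$ Γ-converges equi-coercively to $F$. Then $\inf E_n\to0$. Call a sequence $(u_n)$ *null* if $E_n(u_n)\to0$. Such a sequence is relatively compact, with limit points in $\mathcal E$. If $E_n(u_n)+E_n(u_n')\to0$, both sequences are null. In particular, the maximum of two null sequences is null.

By density, there are null sequences of Lipschitz functions

$$v_i^n\to\mathbf 1_{Q_i}+\sum_{e\ni i}\mathbf 1_{Q_e},\qquad w_e^n\to\sum_{i\notin e}\mathbf 1_{Q_i}+\sum_{e'\ne e}\mathbf 1_{Q_{e'}}.$$

Taking maxima, we may assume $w_e^n\ge v_i^n$ for $i\notin e$. For $i\in e$, let $O_{i,e}^n=\{v_i^n>w_e^n\}$. If $e\cap e'=\emptyset$, the sets $O_{i,e}^n$ and $O_{i',e'}^n$ are disjoint. Indeed, at a common point we would have $v_i^n>w_e^n\ge v_{i'}^n>w_{e'}^n\ge v_i^n$.

Fix $i\in e$, and split the components of $O_{i,e}^n$ into two groups with unions $C_1^n,C_2^n$. The energies of the two functions $w_e^n+\mathbf 1_{C_l^n}(v_i^n-w_e^n)$ add up to $E_n(w_e^n)+E_n(v_i^n\vee w_e^n)$. So both sequences are null.

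By the definition of $\mathcal E$, a limit point of $\mathbf 1_{C_l^n}(v_i^n-w_e^n)$ is $0$, $\mathbf 1_{Q_e}$ or $\mathbf 1_{Q_i\cup Q_e}$. The two limits add up to $\mathbf 1_{Q_i\cup Q_e}$, so one of them vanishes. As this holds for every splitting, one component $C_{i,e}^n$ carries asymptotically all the mass of $(v_i^n-w_e^n)^+$. Thus $|(Q_i\cup Q_e)\setminus C_{i,e}^n|\to0$.

For large $n$, we can then choose points $x_i\in\bigcap_{e\ni i}C_{i,e}^n$. For $e=\{i,j\}$, we can join $x_i$ to $x_j$ inside the connected open set $C_{i,e}^n\cup C_{j,e}^n$. This maps $K_5$ continuously into the plane so that disjoint edges have disjoint images. The van Kampen–Flores theorem [24] says that no such map exists. $\square$

We have not determined the planar closure. The proof suggests that its description must involve topology as well as inequalities.

### 6.2. Vector-valued unknowns and second-order energies

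Extensions of the recipe in these two directions are proposed in [1, §5]. In both cases, once general potentials are allowed, no counterpart of $(R)$ survives.

**Proposition 6.2.** *Let $N\ge1$.*

i) *If $m\ge2$, every l.s.c. $F:L^1(\Omega;\mathbb R^m)\to[0,+\infty]$ is a Γ-limit of energies $\int(|\nabla u|^2+W_n(x,u))\,dx$ defined on $H^1$.*

ii) *Every l.s.c. $F:L^1(\Omega)\to[0,+\infty]$ is a Γ-limit of energies $\int(|\nabla^2u|^2+W_n(x,u,\nabla u))\,dx$ defined on $H^2$.*

*In both cases each $W_n$ is continuous and bounded below.*

**Proof.** We may assume $F\not\equiv+\infty$. Choose $(u_i)$ as in the proof of Proposition 3.1. For fixed $k$, take smooth $y_i$ with $\|y_i-u_i\|_{L^1}<1/k$, $i\le k$. By Sard's theorem, after adding small constants we may assume that $0$ is a regular value of each $y_i-y_j$, $i\ne j$.

In case i), the coincidence sets are closed submanifolds of codimension $m\ge2$, or are empty. Their complement is connected and has full measure. If $u\in H^1$ takes its values in $\{y_i(x)\}$, each function $\mathbf 1_{\{u=y_i\}}$ is locally $H^1$ on this complement, hence constant. So $u$ is one of the $y_i$.

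On a small ball where the $y_i$ are distinct, construct a bounded continuous $V$ with $\int V(x,y_i)\,dx=F(u_i)-\mathcal D(y_i)$. As $M\to\infty$, the energies with potential $V+M\prod_i|t-y_i(x)|^2$ Γ-converge equi-coercively to the functional equal to $F(u_i)$ at $y_i$ and to $+\infty$ elsewhere. We conclude as after (8), using Lemma 2.6.

In case ii), the maps $(y_i,\nabla y_i)$ are distinct at every point of $\Omega$. The same argument applies to the $H^1$ map $(u,\nabla u)$. $\square$

### 6.3. Two further questions

Our construction lets the double well vary with $n$. It would be interesting to determine the closure when the double well is fixed and only the load varies.

Lemma 2.5 provides non-negative capacities $c_{z,i}$ for each finite family of competitors. For a general coercive $F$ satisfying $(R)$, we do not know whether these can be assembled into a single maximal flux problem, with pointwise constraints, whose value is $\min F$.
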